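# Sharp Convergence of Incomplete Transport to Extremal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Extremal transport (ET) sends each input to its nearest neighbors in the support of a target distribution. Gazdieva, Korotin, Selikhanovych and Burnaev approximate it by incomplete transport (IT), in which the capacity of the target is multiplied by a weight $w$. They proved that, as $w\to\infty$, IT costs converge and IT plans converge along subsequences, and they left stronger convergence open. We determine the rate of the costs in the full generality of their theorem, through a two-sided bound with optimal constants. We also obtain sharp rates for the maps under the quadratic cost. For targets with a density on a $C^1$ domain, we compute the first-order term of the cost and prove that the **whole family** of IT plans converges, even when the ET plan is not unique. The latter result needs an absolute continuity condition on the ties, and we show that no dimension bound can replace it.

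## 1 Introduction

In **unpaired domain translation**, the output should belong to the target domain and resemble the input. Gazdieva et al. [1] formalize the best possible outcome as extremal transport. Its support constraint is hard to impose, so they solve the IT problem with a large finite weight $w$ instead.

Their justification [1, Theorems 2, 3] is qualitative and leaves two questions. The first concerns **accuracy**: how far is IT from ET at a given $w$? The second concerns **selection**: when inputs have several nearest neighbors, do IT plans settle on a single ET plan?

**Contributions.** We characterize the error of the IT cost for arbitrary compact spaces, measures and continuous costs (§3.1). We bound the error uniformly on the supports of IT plans and derive sharp rates for IT maps (§3.2). For full-dimensional targets, we identify the energy that gives the first-order term of the cost (§3.3). We then prove convergence without subsequences, including cases of infinite energy, and show how it can fail (§3.4).

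**Notation.** The spaces $\mathcal X,\mathcal Y$ are compact metric spaces with probability measures $\mathbb P,\mathbb Q$, and $S=\operatorname{Supp}(\mathbb Q)$. The marginals of a measure $\pi$ on $\mathcal X\times S$ are $\pi_x,\pi_y$. Convergence of measures is weak-$*$. We write $\mu\wedge\nu$ for the largest measure below both $\mu$ and $\nu$, $B(y,r)$ for a closed ball, and $\mathcal H^k$ for Hausdorff measure.

## 2 Background on Extremal and Incomplete Transport

**ET formulation.** For a continuous cost $c$, put
$$c^*(x)=\min_{y\in S}c(x,y),\qquad g(x,y)=c(x,y)-c^*(x),\qquad \Gamma=\{(x,y)\in\mathcal X\times S:\ g(x,y)=0\}.$$
The nearest neighbors of $x$ form the set $\mathrm{NN}(x)=\{y:(x,y)\in\Gamma\}$. We call $x$ *ambiguous* if it has more than one. *ET plans* are the measures on $\Gamma$ with first marginal $\mathbb P$. Their common cost is $\mathrm{Cost}_\infty=\int c^*d\mathbb P$.

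**IT formulation.** For $w\ge1$, let $\Pi^w$ be the set of plans with $\pi_x=\mathbb P$ and $\pi_y\le w\mathbb Q$. *IT plans* minimize $\int c\,d\pi$ over $\Pi^w$, and the minimum is $\mathrm{Cost}_w$. We study the gap
$$\Delta(w)=\mathrm{Cost}_w-\mathrm{Cost}_\infty=\min_{\pi\in\Pi^w}\int g\,d\pi .$$

**Known results.** IT plans exist, $\Delta(w)\to0$, and every limit point of IT plans as $w\to\infty$ is an ET plan [1, Proposition 2, Theorems 2, 3]. The duality formula [1, Theorem 4], applied with $\mathcal Y=S$, reads
$$\Delta(w)=\max_{0\le h\in\mathcal C(S)}\Big\{\int u\,d\mathbb P-w\int h\,d\mathbb Q\Big\},\qquad u(x)=\min_{y\in S}\{g(x,y)+h(y)\}.\tag{1}$$
We call an optimal pair $(u,h)$ *prices*.

## 3 Main Results

We begin with rates (§3.1, §3.2) and then turn to exact asymptotics and selection (§3.3, §3.4). All proofs are in Appendix B.

### 3.1 Rate of Convergence of the Costs

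For a closed set $A\subset\mathcal X$, possibly empty, let $N_t(A)=\{y\in S: g(x,y)\le t\text{ for some }x\in A\}$. These are the targets that $A$ can reach with excess cost at most $t$. Define
$$D_w(t)=\sup_A\big[\mathbb P(A)-w\,\mathbb Q(N_t(A))\big],\qquad H(w)=\int_0^\infty D_w(t)\,dt .$$
Thus $D_w(t)$ measures the failure of Hall's marriage condition at tolerance $t$.

**Theorem 1 (Hall's deficiency determines the rate).** *For all $\mathbb P,\mathbb Q$, every continuous $c$ and all $1\le v<w$,*
$$H(w)\ \le\ \Delta(w)\ \le\ \frac{w}{w-v}\,H(v).$$
*The constants $1$ and $\frac w{w-v}$ are optimal for every such pair $v,w$.*

In particular, $H(w)\le\Delta(w)\le2H(w/2)$ for $w\ge2$. Hence $\Delta(w)$ is $O(w^{-\alpha})$, $o(w^{-\alpha})$, or of exact order $w^{-\alpha}$ **if and only if** $H(w)$ is. The definition of $H$ treats each tolerance separately, although a single plan has to serve all of them.

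### 3.2 Rate of Convergence of Plans and Maps

Let $\omega(r)$ be the maximum of $|c(x,y)-c(x,y')|$ over $x\in\mathcal X$ and $y,y'\in S$ at distance at most $r$. For $w>1$, put
$$r_w=\inf\{r>0:\ \mathbb Q(B(y,r))>1/w\ \text{ for all }y\in S\}.$$
By compactness, $r_w\to0$.

**Theorem 2 (Uniform bound for plans and sharp rate for maps).**

*(a) Every IT plan satisfies $g\le\omega(r_w)$ everywhere on its support.*

*(b) Let $\mathcal X,S\subset[-R,R]^d$, let $c(x,y)=|x-y|^2$, and let $\mathbb P$ have a density bounded by $L$. Then the IT and ET plans are unique and are given by maps $T_w,T^*$ with*
$$\|T_w-T^*\|^2_{L^2(\mathbb P)}\le4d^{3/2}(2R)^{d+1}L\,r_w .$$

*(c) Suppose in (b) that, for some $\kappa>0$, $\mathbb Q(B(y,r))\ge\kappa r^m$ for all $y\in S$ and $r\le1$. Then*
$$\Delta(w)=O(w^{-1/m}),\qquad\|T_w-T^*\|_{L^2(\mathbb P)}=O(w^{-1/(2m)}).$$
*For all integers $1\le m\le d$, there is an example attaining both orders.*

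The exponents depend only on the intrinsic dimension $m$ of the target. The map $T^*$ need not be continuous.

### 3.3 First-order Term of the Cost

From here on we use the following assumptions.

- **(A1)** $S\subset\mathbb R^d$ is the closure of a bounded open set with $C^1$ boundary, not necessarily connected. The measure $\mathbb Q$ has a continuous positive density $q$ on $S$. The functions $c$ and $\nabla_yc$ are continuous on $\mathcal X\times\mathbb R^d$.
- **(A2)** For $\mathbb P$-almost every ambiguous $x$, we have $\nabla_yc(x,y)\ne0$ for all $y\in\mathrm{NN}(x)$.
- **(A3)** For each $y\in\partial S$, the map $x\mapsto\nabla_yc(x,y)$ is injective.

The conditions on the cost hold for $|x-y|^\alpha$ with $\alpha>1$, whatever $\mathbb P$ is.

Let $\sigma=\mathcal H^{d-1}|_{\partial S}$. On $\Gamma$, define the *slope* $a(x,y)=|\nabla_yc(x,y)|/q(y)$. It can be positive only when $y\in\partial S$. Let $\pi$ be a finite measure on $\Gamma$. If $(\pi|_{\{a>0\}})_y\ll\sigma$, let $M_\pi(\cdot,s)$ be the density of $(\pi|_{\{a>s\}})_y$ with respect to $\sigma$, and define the *energy*
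$$E(\pi)=\frac12\int_0^\infty\!\!\int_{\partial S}M_\pi(p,s)^2\,d\sigma(p)\,ds .$$
Otherwise put $E(\pi)=\infty$. This is the cost of stacking the mass that arrives at each boundary point into a thin layer, with the largest slopes nearest to the boundary. Let $E^*\in[0,\infty]$ be the minimum of $E$ over ET plans.

**Theorem 3 (Exact asymptotics of IT costs).** *Assume (A1) and (A2). Then $\liminf_{w\to\infty} w\Delta(w)\ge E^*$. Moreover,*
$$\lim_{w\to\infty}w\,\Delta(w)=E^*$$
*under either of the following conditions:*

*(i) some ET plan satisfies $\pi_y\le L\mathbb Q+\rho\sigma$ with $L<\infty$ and $\rho\in L^2(\sigma)$;*

*(ii) $a>0$ on $\Gamma$.*

For the quadratic cost, (ii) covers every source whose support is disjoint from $S$, by taking $\mathcal X=\operatorname{Supp}(\mathbb P)$. Condition (i) allows the supports to overlap.

### 3.4 Convergence of the Whole Family of Plans

We call an ET plan *regular* if its restriction to the ambiguous inputs has a second marginal that is absolutely continuous with respect to $\sigma$. This places no condition on the other inputs, and the energy may be infinite.

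**Theorem 4 (IT plans select one ET plan).** *Assume (A1)–(A3), and suppose that at least one ET plan is regular. Then there is an ET plan $\pi^*$ such that $\pi^w\to\pi^*$ as $w\to\infty$, for every choice of IT plans $\pi^w$. If $E^*<\infty$, a regular plan automatically exists, and $\pi^*$ is the unique ET plan minimizing $E$.*

When $E^*=\infty$, the proof constructs $\pi^*$ from the energy minimizers of truncated sources. For distance costs, the ambiguous points form the *medial axis* of $S$, and regularity can be checked directly on $\mathbb P$.

**Corollary 1 (Distance costs).** *Assume (A1) with $\partial S$ of class $C^{1,1}$, $\mathcal X\subset\mathbb R^d$ and $c(x,y)=|x-y|^\alpha$, $\alpha>1$. If the restriction of $\mathbb P$ to the medial axis is absolutely continuous with respect to $\mathcal H^{d-1}$, then the whole family of IT plans converges.*

Convergence can fail for sources that only barely miss this condition. Consider the *Disc and Ring* problem in $\mathbb R^2$:
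$$\mathcal X=\{|x|=2\},\quad S=\{|y|\le1\}\cup\{3\le|y|\le4\},\quad\mathbb Q\text{ uniform on }S,\quad c=|x-y|^2.\tag{2}$$

**Theorem 5 (A dimension bound does not suffice).** *Let $\varphi:(0,\infty)\to[1,\infty)$ satisfy $\varphi(r)\to\infty$ as $r\to0$. In problem (2), there is a source $\mathbb P$ with the following properties.*

- *It satisfies $\mathbb P(I)\le|I|\varphi(|I|)$ for every open arc $I$ of length $|I|$.*
- *The IT plan $\pi^w$ is unique for every $w$.*
- *As $w\to\infty$, the mass that $\pi^w$ sends to the disc has both $\frac14$ and $\frac1{1+\sqrt3}$ as limit points.*

With $\varphi(r)=\max\{1,\log(1/r)\}$, this source has Hausdorff dimension $1=d-1$. For bounded $\varphi$, Corollary 1 would give convergence.

## 4 Related work

**Partial and incomplete OT.** The closest work is [1], whose Theorems 2 and 3 we strengthen. The foundations of partial OT are in [2, 3]. The constraint $\pi_y\le w\mathbb Q$ also appears in statistics as trimming [4], and in Wasserstein projections under density constraints [5]. These works address existence, uniqueness, approximation and regularity of solutions. We know of no earlier rate or selection theorem for the limit $w\to\infty$.

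**Selection of optimal plans.** Selecting a minimizer through the next term of an expansion is a classical method [6]. For entropic OT, recent selection results include [7, 8], and Gwóźdź [9] shows that the limit need not exist. Those problems fix both marginals and add a penalty. In IT, the second marginal is free and may concentrate on the boundary. Theorem 4 also covers cases in which the first-order functional is identically infinite and so selects nothing.

**Techniques.** We use ideas from the stability of projections [10], thin-layer transport [11] and $L^1$-contraction [12]. The bibliographical remarks in Appendix B say where each one enters.

## 5 Examples

We evaluate the results analytically on three planar problems with $c=|x-y|^2$ and uniform $\mathbb Q$. The first two are modelled on toy examples in [1].

**Ball.** Let $S=B(0,R)$, and let $\mathbb P$ have a bounded density $f$, written in polar coordinates. Theorem 3(i) gives
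$$\lim_{w\to\infty}w\Delta(w)=\pi R\int_0^{2\pi}\!\!\int_R^\infty\Big(\int_s^\infty f(r,\theta)\,r\,dr\Big)^2ds\,d\theta .$$

**Triangle.** Let $S$ be a triangle, and let $\mathcal X$ lie in the interior of the normal cone at a vertex. Then $\mathbb Q(N_t(\mathcal X))=O(t^2)$. By Theorems 1 and 2(a), $\Delta(w)$ has exact order $w^{-1/2}$. Targets of the same dimension can therefore have different rates.

**Disc and Ring.** In (2), we have $\mathrm{NN}(x)=\{x/2,3x/2\}$, and the slope is constant. Let $\mathbb P$ have a bounded angular density $f$. An ET plan that sends a fraction $\lambda(\theta)$ to the disc has energy proportional to
$$\int f^2\big(\lambda^2+\tfrac13(1-\lambda)^2\big)\,d\theta .$$
By Theorem 4, IT plans converge to the plan with $\lambda\equiv\frac14$.

## 6 Potential Impact

**(1) Choosing the weight.** Theorem 2 turns a desired accuracy into a sufficient value of $w$. Conversely, any single set $A$ of inputs gives a lower bound on the error through Theorem 1.

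**(2) Breaking ties.** Theorem 4 shows that IT resolves ties by minimizing congestion at the boundary of the target. In the Disc and Ring problem, the limit splits the mass of almost every input, so an exact representation of it must be stochastic.

**Limitations** are discussed in Appendix A.

## A Limitations

**Geometry of the target.** Theorems 1 and 2(a) hold in the full setting of [1]. Theorems 3 and 4 require a full-dimensional target with $C^1$ boundary.

**Singular ties.** The regularity condition in Theorem 4 is sufficient, and Theorem 5 shows that it cannot be dropped. We do not characterize all sources for which the plans converge, and Theorem 4 gives no rate.

**Exact solutions.** Sampling and optimization errors of neural solvers are not considered.

## B Proofs

We also use sources $\mu$ of mass $m\in(0,1]$. They reduce to the source $\mu/m$ with weight $w/m$. Since $E$ is homogeneous of degree two, Theorem 3 and the lemmas below apply to them.

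**Lemma 1 (Optimality conditions).** *The prices can be chosen so that*
$$h(y)=\max\Big\{0,\ \max_{x\in\mathcal X}\,[u(x)-g(x,y)]\Big\}.\tag{3}$$
*For every IT plan $\pi$, we have $u=g+h$ on $\operatorname{Supp}(\pi)$ and $\pi_y=w\mathbb Q$ on $\{h>0\}$. In particular, $w\mathbb Q(h>0)\le1$.*

*Proof.* The right-hand side $\tilde h$ of (3) satisfies $0\le\tilde h\le h$ and $u\le g+\tilde h$. Replacing $h$ by $\tilde h$ therefore preserves $u$ and optimality. By (1),
$$\int(g+h-u)\,d\pi+\int h\,d(w\mathbb Q-\pi_y)=0 .$$
Both integrands and both measures are non-negative, so both terms vanish. ∎

We always choose prices satisfying (3). Note that $u\ge0$.

**Proof of Theorem 1.** *Lower bound.* For $\pi\in\Pi^w$ and closed $A$, we have $\mathbb P(A)\le\pi(g>t)+w\mathbb Q(N_t(A))$. Hence $D_w(t)\le\pi(g>t)$, and we integrate in $t$.

*Upper bound.* Put $r=v/w$ and $\theta=1-r$. Let $(u,h)$ be prices for the weight $w$. Since $u\le g+h$, we have $N_{\theta s}(\{u\ge s\})\subset\{h\ge rs\}$. Therefore
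$$\mathbb P(u\ge s)\le D_v(\theta s)+v\,\mathbb Q(h\ge rs).$$
Integrating over $s>0$ gives $\int u\,d\mathbb P\le H(v)/\theta+w\int h\,d\mathbb Q$. By (1), $\Delta(w)\le H(v)/\theta$.

*Optimality.* If $\mathbb P=\delta_x$, filling the sublevel sets of $g(x,\cdot)$ in increasing order gives $\Delta(w)=H(w)$.

For the upper constant, take $\mathcal X=\mathcal Y=[0,1]$, $c=(x-y)_+$ and $0<\varepsilon<r$. Define the measures by
$$\mathbb P([s,1])=\min\{1,\varepsilon/s\},\qquad w\mathbb Q([s,1])=\min\{1,r\varepsilon/s\}\qquad(0<s\le1),$$
with the remaining mass of $\mathbb Q$ at $0$. As $1\in S$, we have $g=c\ge x-y$. Thus
$$\Delta(w)\ge\int x\,d\mathbb P-w\int y\,d\mathbb Q=\theta\varepsilon\log(1/\varepsilon)+O(\varepsilon).$$

Now let $t\ge\varepsilon/r$, and let $A\neq\emptyset$ have minimum $s$. If $s\le t$, then $N_t(A)=S$ and the deficiency of $A$ is non-positive. Otherwise
$$\mathbb P(A)-v\mathbb Q(N_t(A))\le\frac\varepsilon s-\min\Big\{r,\frac{r^2\varepsilon}{s-t}\Big\}\le\frac{\theta^2\varepsilon}t .$$
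Here we used $\varepsilon/s\le r$ and the Cauchy–Schwarz inequality $\frac1s\le\frac{\theta^2}t+\frac{r^2}{s-t}$. Also $D_v\le1$, and $D_v(t)=0$ for $t\ge1$. Hence $H(v)\le\theta^2\varepsilon\log(1/\varepsilon)+O(\varepsilon)$, and $\Delta(w)/H(v)\to1/\theta$ as $\varepsilon\to0$. ∎

**Bibliographical remark.** The lower bound is the easy direction of the Hall–Strassen criterion [13]. Comparing problems with different capacities is known in online algorithms as resource augmentation [14].

**Proof of Theorem 2.** (a) By Lemma 1, every ball of $\mathbb Q$-mass greater than $1/w$ contains a zero of $h$. The zero set is closed, so every $y\in\mathrm{NN}(x)$ lies within $r_w$ of a zero $y'$. Thus $0\le u(x)\le g(x,y')\le\omega(r_w)$. On the support of an IT plan, $g\le u$.

(b) Define the convex functions
$$\phi(x)=\max_{y\in S}\big[x\cdot y-\tfrac12|y|^2\big],\qquad\phi_w(x)=\max_{y\in S}\big[x\cdot y-\tfrac12|y|^2-\tfrac12h(y)\big].$$
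At a point of differentiability, the maximizer is unique and equals the gradient. By Lemma 1, the plans are therefore induced by $T^*=\nabla\phi$ and $T_w=\nabla\phi_w$.

The formula $u=2(\phi-\phi_w)$ extends $u$ to $[-R,R]^d$. The argument of (a) gives $0\le u\le4R\sqrt d\,r_w$ on this cube. On a segment parallel to the $i$-th axis, $|\partial_iu|\le4R$, and $\partial_iu$ has variation at most $8R$. Integration by parts yields
$$\int_{-R}^R|\partial_iu|^2dx_i\le16R\|u\|_\infty .$$
Integrate over the other coordinates, sum over $i$, and use $T^*-T_w=\frac12\nabla u$.

(c) For $w>1/\kappa$ we have $r_w\le(\kappa w)^{-1/m}$, which gives the upper bounds.

For sharpness, let $\mathbb P$ be uniform on $\mathcal X=B(0,\frac14)$, and put
$$W=\{z\in\mathbb R^m\times\{0\}:|z|\le\min(1,2z_1)\},\qquad S_\pm=\pm(e_1+W).$$
Let $\mathbb Q$ be uniform on each of $S_+$ and $S_-$, with masses $\eta\le\frac12$ and $1-\eta$. Since $W$ is an $m$-dimensional convex body, the hypothesis on balls holds. For $x\in\mathcal X$ and $y\in S_\pm$, expanding the squares gives
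$$\tfrac12|y\mp e_1|\le b_\pm(x,y):=|x-y|^2-|x\mp e_1|^2\le4|y\mp e_1|.\tag{4}$$
Hence $T^*(x)=\operatorname{sign}(x_1)e_1$ and $\mathbb Q(N_t(\mathcal X))=O(t^m)$. By Theorem 1, $\Delta(w)$ is at least a constant times $w^{-1/m}$.

Put $u_\pm(x)=\min_{y\in S_\pm}[b_\pm(x,y)+h(y)]$. Below, $w$ is large and the constants $c_1,C_1>0$ do not depend on $\eta$. The function $h$ has a zero within $C_1w^{-1/m}$ of $-e_1$, so $u_-\le4C_1w^{-1/m}$.

If $\mathbb P(T_w\in S_+)<\frac14$, then $\|T_w-T^*\|^2_{L^2(\mathbb P)}\ge1$. Otherwise, the capacity constraint forces a pair $(x_0,y_0)$ in the support of the plan with $y_0\in S_+$ and $|y_0-e_1|\ge c_1(\eta w)^{-1/m}$. The point $y_0$ attains the minimum defining $u_+(x_0)$. By (4), for all $x\in\mathcal X$,
$$u_+(x)\ge\tfrac18u_+(x_0)\ge\tfrac1{16}c_1(\eta w)^{-1/m}.$$
Fix $\eta$ so small that this implies $u_+-u_-\ge w^{-1/m}$. Since $|x+e_1|^2-|x-e_1|^2=4x_1$, almost every $x$ with $0<4x_1<w^{-1/m}$ is sent to $S_-$. This slab has mass of order $w^{-1/m}$, and $|T_w-T^*|\ge2$ on it. ∎

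**Bibliographical remark.** Square-root stability of gradients of uniformly close convex functions, and its use for nearest-point projections, come from [10]. See also [15] for $L^2$ estimates.

**Lemma 2 (Boundary coordinates).** *Assume (A1). There are $\tau>0$ and a continuous injection $\Psi:\partial S\times[0,\tau]\to S$ with $\Psi(p,0)=p$, such that $\Psi(\partial S\times[0,\tau))$ is open in $S$ and $\Psi$ pushes $\sigma\otimes dt$ to the restriction of $\mathbb Q$ to its image. The slope extends from $\Gamma\cap(\mathcal X\times\partial S)$ to a continuous real function $a$ on $\mathcal X\times\partial S$ with*
$$g(x,\Psi(p,t))=g(x,p)+t\,a(x,p)+o(t)\quad\text{uniformly in }x,p.\tag{5}$$

*Proof.* Let $\mathbf n$ be the inner unit normal. Choose a smooth field $\xi$ with $\xi\cdot\mathbf n>0$ on $\partial S$. By the inverse function theorem and compactness, $(p,r)\mapsto p+r\xi(p)$ with small $r\ge0$ gives $C^1$ coordinates on a neighborhood of $\partial S$ in $S$.

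In these coordinates, $\mathbb Q=j(p,r)\,d\sigma\,dr$, where $j$ is continuous and positive and $j(p,0)=q\,\xi\cdot\mathbf n$. Replace $r$ by $t=\int_0^rj(p,r')dr'$. Then (5) holds with $a=(\nabla_yc\cdot\xi)/(q\,\xi\cdot\mathbf n)$. If $(x,p)\in\Gamma$, minimality gives $\nabla_yc=|\nabla_yc|\,\mathbf n$, so $a$ agrees with the slope. ∎

**Lemma 3 (Properties of the energy).** *Assume (A1), and fix a source $\mu\le\mathbb P$.*

*(a) $E$ is lower semicontinuous, and $\sqrt E$ is monotone and subadditive.*

*(b) Under (A2), all ET plans of $\mu$ have the same restriction to $\{a=0\}$.*

*(c) Under (A2) and (A3), an ET plan of $\mu$ is determined by the law of $(y,a)$ on $\{a>0\}$. If the minimal energy is finite, the minimizer is unique.*

*Proof.* (a) The map $\pi\mapsto M_\pi$ is additive and positive, and $\sqrt{2E}$ is the $L^2$ norm of $M_\pi$. This gives monotonicity and subadditivity.

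Let $\pi_n\to\pi$ with bounded energies, and fix $s>0$. We have $s\|M_{\pi_n}(\cdot,s)\|_2^2\le2E(\pi_n)$. Along a subsequence realizing the lower limit of these norms, $M_{\pi_n}(\cdot,s)$ has a weak $L^2$ limit $\tilde M$. Since $\{a>s\}$ is open in $\Gamma$, we get $(\pi|_{\{a>s\}})_y\le\tilde M\sigma$. Hence $\|M_\pi(\cdot,s)\|_2\le\liminf_n\|M_{\pi_n}(\cdot,s)\|_2$. Fatou's lemma in $s$ finishes the argument.

(b) Let $\mathcal X_0$ be the compact set of inputs that have a nearest neighbor of slope zero. By (A2), almost every such input is unambiguous. So the part of an ET plan on $\{a=0\}$ is the unique ET plan of $\mu|_{\mathcal X_0}$.

(c) On $\{a>0\}$ we have $\nabla_yc(x,y)=a\,q(y)\mathbf n(y)$, so $(y,a)$ determines $x$ by (A3). Together with (b), this proves the first claim. By strict convexity, two minimizers have the same $M_\pi$ almost everywhere. They therefore have the same law of $(y,a)$ on $\{a>0\}$. ∎

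**Lemma 4 (Lower bound).** *Assume (A1). Let $w_n\to\infty$, $\pi_n\in\Pi^{w_n}$, $\pi_n\to\pi$ and $w_n\int g\,d\pi_n\to\ell<\infty$. Then $\pi$ is an ET plan and $E(\pi)\le\ell$.*

*Proof.* We have $\int g\,d\pi=0$, so $\pi$ is an ET plan. Fix $s_0>0$ and $\eta\in(0,1)$. By (5) and $g(x,p)\ge0$, there is $\tau'\in(0,\tau)$ such that
$$g(x,\Psi(p,t))\ge(1-\eta)\,t\,a(x,p)\quad\text{whenever }a(x,p)\ge s_0/2\text{ and }t\le\tau'.\tag{6}$$
Choose a continuous $\chi:\mathcal X\times S\to[0,1]$ that vanishes outside this set of pairs and equals $1$ where $t=0$ and $a(x,p)\ge s_0$.

Let $\hat\pi_n$ be the image of $\chi\pi_n$ under $(x,\Psi(p,t))\mapsto(x,p,w_nt)$. Its $(p,t)$-marginal is at most $\sigma\otimes dt$, and
$$(1-\eta)\int at\,d\hat\pi_n\le w_n\int g\,d\pi_n .$$
As $a\ge s_0/2$ on their supports, these measures are tight. Any limit point $\hat\pi$ has $(x,p)$-marginal $\chi\pi$ and $(p,t)$-marginal at most $\sigma\otimes dt$. It also satisfies $(1-\eta)\int at\,d\hat\pi\le\ell$.

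For $s\ge s_0$, the $p$-marginal of $\hat\pi|_{\{a>s\}}$ is $(\pi|_{\{a>s\}})_y$, which is therefore absolutely continuous. A measure on $[0,\infty)$ with mass $M$ and density at most $1$ has first moment at least $M^2/2$. Hence
$$\frac\ell{1-\eta}\ge\int_{s_0}^\infty\!\!\int_{\{a>s\}}t\,d\hat\pi\,ds\ge\frac12\int_{s_0}^\infty\!\!\int M_\pi^2\,d\sigma\,ds .$$
Let $\eta,s_0\to0$. ∎

**Lemma 5 (Upper bound).** *Assume (A1). If an ET plan $\pi$ satisfies the bound in Theorem 3(i), then $\limsup_w w\Delta(w)\le E(\pi)<\infty$.*

*Proof.* The part of $\pi$ with $y\notin\partial S$ has second marginal at most $L\mathbb Q$. We leave it unchanged. We may assume that the remaining part has second marginal exactly $\rho\sigma$. Write its law of $(p,a)$ as $d\sigma(p)\,dm_p(a)$, where $m_p$ has mass $\rho(p)$.

To a pair $(x,p)$ of slope $a$, attach a depth $t$ drawn uniformly from the interval $[m_p((a,\infty)),m_p([a,\infty))]$, which may be a single point. Call the resulting measure $\hat\pi$. For almost every $p$, the depths fill $[0,\rho(p)]$ with density $1$, and those of slope greater than $s$ fill $[0,M_\pi(p,s)]$. Thus
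$$\int t\,d\hat\pi=\tfrac12\|\rho\|_2^2,\qquad\int at\,d\hat\pi=E(\pi)<\infty .$$

Put $v=w-L-1$. Where $\rho(p)\le v\tau$, send $(x,p,t)$ to $(x,\Psi(p,t/v))$. This uses capacity at most $v\mathbb Q$. By (5) and dominated convergence, its excess cost is $(E(\pi)+o(1))/v$.

The leftover mass is at most $(v\tau)^{-1}\int_{\{\rho>v\tau\}}\rho^2d\sigma=o(1/v)$. Couple it independently with $\mathbb Q$. This uses capacity at most $\mathbb Q$ and has excess cost $o(1/v)$. The three parts together form a plan in $\Pi^w$. ∎

**Proof of Theorem 3.** The minimum $E^*$ is attained by Lemma 3(a). The lower bound follows from Lemma 4 and compactness.

Suppose that $\pi^\circ$ satisfies (i). Then $E^*<\infty$ by Lemma 5. Let $\pi$ be a minimizer. Remove from $\pi$ the part where $a>0$ and $M_\pi(y,0)>n$. The removed part has first marginal $\theta_n\mathbb P$, with $\theta_n\downarrow0$ almost everywhere. Replace it by $\theta_n(x)\pi^\circ$, and call the new ET plan $\pi_n$.

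By Lemma 3(b), $\pi_n$ satisfies a bound of the form (i). Lemmas 5 and 3(a) give
$$\limsup_w\sqrt{w\Delta(w)}\le\sqrt{E(\pi_n)}\le\sqrt{E^*}+\sqrt{E(\theta_n\pi^\circ)}.$$
The last term tends to $0$ by dominated convergence.

Under (ii), compactness gives $\min_\Gamma a>0$. Every plan of finite energy then satisfies (i). If no such plan exists, the lower bound already proves the claim. ∎

**Bibliographical remark.** Lemmas 4 and 5 follow the scheme of first-order Γ-convergence [6]. Mass coordinates across a thin layer were used in [11] for a different transport energy.

**Proof of Theorem 4.** Under condition (i) of Theorem 3, Lemma 4 shows that every limit point of IT plans has energy at most $E^*$. By Lemma 3(c), the IT plans then converge to the unique minimizer. We reduce the general case to this one.

*Step 1: truncating the source.* Let $\pi^\circ$ be a regular ET plan. Write $\pi^\circ_y$ as $\rho\sigma$ plus a measure carried by a Borel set $Z\supset S\setminus\partial S$ with $\sigma(Z)=0$. Let $\mathcal X_Z$ be the Borel set of unambiguous inputs whose nearest neighbor lies in $Z$. By regularity, the conditions $x\in\mathcal X_Z$ and $y\in Z$ agree $\pi^\circ$-almost everywhere.

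Split $\pi^w=\beta_w+\gamma_w$, where $\beta_w$ is the part with $x\in\mathcal X_Z$. Limit points of both parts are carried by $\Gamma$. So $\beta_w$ converges to the unique ET plan $\beta$ of $\mathbb P|_{\mathcal X_Z}$, and $\beta_y\perp\sigma$. It remains to treat $\gamma_w$, whose first marginal is $\mu=\mathbb P|_{\mathcal X\setminus\mathcal X_Z}$. We may assume that $\mu\ne0$.

Let $\pi_k^\circ$ be the restriction of $\pi^\circ$ to $\{y\notin Z,\ \rho(y)\le k\}$. Its second marginal is at most $k\sigma$. Its first marginal $\mu_k$ satisfies $\mu_k\le\mu$ and $\delta_k:=(\mu-\mu_k)(\mathcal X)\to0$.

By the first paragraph, the IT plans of $\mu_k$ converge to the energy minimizer $\nu^k$ among the ET plans of $\mu_k$. We have $\nu^k_y\ll\sigma$. On $\{a>0\}$ this follows from finite energy, and on $\{a=0\}$ from Lemma 3(b).

Let $\gamma$ be any limit point of $(\gamma_w)$, and let $\nu$ be any limit point of $(\nu^k)$. Both are ET plans of $\mu$. **We will show that $\gamma=\nu$.** Since both are arbitrary, this proves that $\pi^w\to\pi^*:=\beta+\nu$.

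Fix a large $k$. Let $(u,h)$ be prices for $\mathbb P$. Let $\pi'$ and $(u',h')$ be an IT plan and prices for $\mu_k$, at the same weight $w$. Define the *slack*
$$e(x,y)=w\,[g(x,y)+h'(y)-u'(x)]\ge0 .$$

*Step 2: most prices are $O(1/w)$.* By (5), there is $C_0$ such that $g(x,\Psi(p,t))\le C_0t$ for $(x,p)\in\Gamma$. Fix $j\ge1$, put $R=C_0j^2$, and let $w\ge j^2/\tau$.

Move each pair $(x,p)$ of $\pi^\circ_j$ to $(x,\Psi(p,t))$, with $t$ uniform on $[0,j^2/w]$. The resulting plan has second marginal at most $(w/j)\mathbb Q$, and $wg\le R$ on it. For its pairs, $wu(x)>R$ forces $h(y)>0$. Lemma 1 therefore gives $\mu_j(wu>R)\le1/j$. The same argument applies to $u'$, so
$$\mu\big(wu>R\ \text{ or }\ wu'>R\big)\le2\delta_j+2/j.\tag{7}$$
This bound does not depend on $k$.

*Step 3: the slack is small on most of $\gamma_w$.* Put $U=w(u-u')$ and $V=w(h-h')$. By Lemma 1,
$$U(x)=V(y)+e(x,y)\ \text{ on }\operatorname{Supp}(\pi^w),\qquad U(x)\le V(y)\ \text{ on }\operatorname{Supp}(\pi').$$
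Let $\Phi(z)=\max\{-R-1,\min\{z,R+1\}\}$. Replacing $\mu$ by $\mu_k$ and using the second relation, we obtain
$$\int[\Phi(U)-\Phi(V)]\,d\gamma_w\le(R+1)\delta_k+\int\Phi(V)\,d\big(\pi'_y-(\gamma_w)_y\big).\tag{8}$$

We estimate the last integral according to the sign of $V$.

- On $\{V<0\}$ we have $h'>0$, so $\pi'_y=w\mathbb Q\ge(\gamma_w)_y$. The contribution is non-positive.
- On $\{V>0\}$ we have $h>0$, so $(\beta_w)_y+(\gamma_w)_y=w\mathbb Q\ge\pi'_y$. The contribution is at most $R+1$ times the mass of $(\beta_w)_y\wedge\pi'_y$.

That mass tends to $0$ as $w\to\infty$. Indeed, it is at most $\int\psi\,d(\beta_w)_y+\int(1-\psi)\,d\pi'_y$ for every continuous $\psi:S\to[0,1]$, and the limits $\beta_y$ and $\nu^k_y$ are mutually singular.

The integrand on the left of (8) is non-negative, and it is at least $\min\{e,1\}$ where $|U|\le R$. Combining this with (7), we get for $0<\eta\le1$
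$$\limsup_{w\to\infty}\gamma_w\big(wu>R\ \text{ or }\ e>\eta\big)\le2\delta_j+\frac2j+\frac{(R+1)\delta_k}\eta.\tag{9}$$

*Step 4: a small slack nearly determines the slope.* Fix $s_0>0$. Let $G:\partial S\times\mathbb R\to[0,1]$ be continuous, $1$-Lipschitz in its second argument, and zero when that argument is at most $s_0$. As in (6), choose $\tau'\in(0,\tau)$ such that $g(x,\Psi(p,t))\ge s_0t/2$ whenever $a(x,p)\ge s_0$ and $t\le\tau'$.

Take a continuous $\chi:[0,\tau]\to[0,1]$ supported in $[0,\tau']$ with $\chi(0)=1$. Extended by zero,
$$F(x,\Psi(p,t))=\chi(t)\,G(p,a(x,p))$$
is a continuous function on $\mathcal X\times S$.

Call $(x,y)\in\operatorname{Supp}(\pi^w)$ *good* if $F>0$, $wu\le R$ and $e\le\eta$. Since $g\le u$ on the support, a good pair has $y=\Psi(p,t/w)$ with $0\le t\le R':=2R/s_0$.

For $t\in\mathbb R$, put
$$\ell_{x,p}(t)=wu'(x)-wg(x,p)-t\,a(x,p),\qquad K_p(t)=\max\Big\{0,\ \max_{x\in\mathcal X}\ell_{x,p}(t)\Big\}.$$
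The function $K_p$ is convex and $\|a\|_\infty$-Lipschitz. By (5) and (3), for large $w$,
$$|w[u'(x)-g(x,y)]-\ell_{x,p}(t)|\le\eta/2,\qquad|wh'(y)-K_p(t)|\le\eta/2\tag{10}$$
for all $x$, $p$ and $t\in[0,R']$, where $y=\Psi(p,t/w)$.

Let $b=\sqrt\eta$. If an affine function $\ell\le K_p$ satisfies $\ell(t)\ge K_p(t)-2\eta$, then
$$\frac{K_p(t)-K_p(t-b)-2\eta}b\le\ell'\le\frac{K_p(t+b)-K_p(t)+2\eta}b.\tag{11}$$
Let $\lambda(p,t)$ be the length of this interval. The second difference $K_p(t+b)-2K_p(t)+K_p(t-b)$ has integral at most $2\|a\|_\infty b^2$ over any interval, by telescoping. Hence
$$\int_0^{R'}\lambda(p,t)\,dt\le(2\|a\|_\infty+4R')\sqrt\eta.\tag{12}$$

By (10), the interval (11) contains $-a(x,p)$ whenever $e(x,y)\le\eta$. This applies both to good pairs and to all pairs in $\operatorname{Supp}(\pi')$ with the same $y$. If $h'(y)=0$, the interval also contains $0$.

Define $F'(y)=\int F(x',y)\,d\pi'(x'|y)$ where $h'(y)>0$, and $F'(y)=0$ elsewhere. On $\{h'>0\}$ we have $(\gamma_w)_y\le w\mathbb Q=\pi'_y$. So $F'$ is defined $\gamma_w$-almost everywhere, and $\int F'd\gamma_w\le\int F\,d\pi'$. By the preceding paragraph and $G(p,0)=0$, almost every good pair satisfies
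$$F(x,y)\le F'(y)+\lambda(p,t).$$
In the rescaled coordinates $(p,t)$, the measure $(\gamma_w)_y$ is at most $\sigma\otimes dt$. Thus (12) gives
$$\int F\,d\gamma_w\le\int F\,d\pi'+\sigma(\partial S)(2\|a\|_\infty+4R')\sqrt\eta+\gamma_w\big(wu>R\ \text{ or }\ e>\eta\big).\tag{13}$$

*Step 5: passing to the limit.* Let $w\to\infty$ in (13) along the sequence defining $\gamma$. Use (9), $F\ge0$, and the fact that $\nu^k$ is carried by $\mathcal X\times\partial S$. We obtain
$$\int_{\{a>0\}}\!G(y,a)\,d\gamma\le\int_{\{a>0\}}\!G(y,a)\,d\nu^k+\sigma(\partial S)(2\|a\|_\infty+4R')\sqrt\eta+2\delta_j+\frac2j+\frac{(R+1)\delta_k}\eta .$$
The integrand, extended by zero to $\{a=0\}$, is continuous on $\Gamma$. Let $k\to\infty$ along the sequence defining $\nu$, then $\eta\to0$, and finally $j\to\infty$. All error terms vanish.

Multiples of the admissible functions $G$ uniformly approximate every non-negative continuous function with compact support in $\partial S\times(0,\infty)$. So on $\{a>0\}$, the law of $(y,a)$ under $\gamma$ is dominated by its law under $\nu$. These laws have equal mass by Lemma 3(b), so they coincide. Lemma 3(c) gives $\gamma=\nu$.

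*Step 6: finite energy.* Suppose that $E^*<\infty$. By (A2), the minimizer is regular, so we may take it as $\pi^\circ$. Then $\beta\le\pi^\circ$ and $\beta_y\perp\sigma$ imply that $a=0$ $\beta$-almost everywhere. By Lemma 3(a),
$$E(\pi^*)=E(\nu)\le\liminf_kE(\nu^k)\le\liminf_kE(\pi_k^\circ)\le E^*.$$
So $\pi^*$ is the minimizer, which is unique by Lemma 3(c). ∎

**Bibliographical remark.** Step 3 compares two solutions according to the sign of the difference of their prices. This is in the spirit of the contraction and comparison principles of [12], which concern marginals and potentials. Steps 2 and 4 provide the control of the plans that is needed as $w\to\infty$.

**Proof of Corollary 1.** We show that every ET plan is regular. For $\eta>0$, let $\Gamma_\eta$ consist of the pairs $(x,p)\in\Gamma$ for which some $z\in\mathrm{NN}(x)$ has $|z-p|\ge\eta$. For such a pair, $p\in\partial S$ and $x=p-s\,\mathbf n(p)$ with $0<s\le D:=\operatorname{diam}(\mathcal X\cup S)$.

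The identity $|x-z|=s$ gives
$$2s\,\mathbf n(p)\cdot(p-z)=|p-z|^2,\qquad\text{so}\qquad\mathbf n(p)\cdot(p-z)\ge\eta^2/(2D).$$
Take another pair $(x',p')\in\Gamma_\eta$, with $x'=p'-s'\mathbf n(p')$. The inequality $|x'-z|\ge s'$ gives $2s'\,\mathbf n(p')\cdot(p'-z)\le|p'-z|^2$. Since $\mathbf n$ is Lipschitz, subtracting yields
$$2(s'-s)\,\mathbf n(p)\cdot(p-z)\le C|p-p'|.$$
By symmetry, $|s-s'|\le C_\eta|p-p'|$. Thus $x$ is a Lipschitz function of $p$ on $\Gamma_\eta$.

Now take the union over $\eta=1,\frac12,\frac13,\dots$. The ambiguous inputs with a nearest neighbor in a given $\sigma$-null set form an $\mathcal H^{d-1}$-null set, which is $\mathbb P$-null by assumption. Theorem 4 applies. ∎

**Proof of Theorem 5.** *Uniqueness and continuity.* For any source on $\mathcal X$, let $k(y)=\max_x[u(x)-g(x,y)]$, which is Lipschitz. On the support of an IT plan, $x$ attains this maximum and $k(y)=h(y)\ge0$. Hence $\nabla k(y)=2(x-y)\ne0$ wherever $k$ is differentiable.

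Since $\nabla k=0$ almost everywhere on $\{k=0\}$, and $\pi_y\le w\mathbb Q$, the plan gives no mass to this set. So $\pi_y=w\mathbb Q|_{\{k>0\}}$ and $x=y+\frac12\nabla k(y)$, which proves uniqueness.

Let $m_w(\mathbb P)$ be the mass sent to the disc. Gluing plans shows that $\mathrm{Cost}_w$ is Lipschitz in $\mathbb P$ for the Wasserstein-1 distance. Limits of IT plans at fixed $w$ are therefore IT plans. By uniqueness, $m_w$ is continuous in $\mathbb P$.

*Reduction by Baire's theorem.* Let $\mathcal D$ be the set of sources with bounded density that satisfy $\sup_I\mathbb P(I)/(|I|\varphi(|I|))<1$. It contains the uniform measure. Its closure $\mathcal K$ is compact, and all elements of $\mathcal K$ satisfy the required bound on open arcs. The sets
$$O_{n,\zeta}=\{\mathbb P\in\mathcal K:\ |m_w(\mathbb P)-\zeta|<1/n\text{ for some }w>n\},\qquad\zeta\in\Big\{\tfrac14,\tfrac1{1+\sqrt3}\Big\},$$
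are open in $\mathcal K$. It suffices to prove that they are dense, since any point of their intersection is then the desired source. For $\zeta=\frac14$, they contain $\mathcal D$ by the computation in §5.

*Clustered sources.* Let $\mathbb P\in\mathcal D$ have density at most $L$. Divide the circle into $N$ arcs $J_i$ of mass $1/N$, so that $|J_i|\ge1/(LN)$. Fix $\eta<1/L$. Let $I_i$ be the closed arc of length $\eta/N$ with the same midpoint as $J_i$. Let $\mathbb P_N$ be uniform on $\bigcup_iI_i$.

For every arc $I$, we have $|\mathbb P_N(I)-\mathbb P(I)|\le2/N$ and $\mathbb P_N(I)\le|I|/\eta$. The first bound gives $\mathbb P_N\to\mathbb P$. Choose $r_0$ with $\varphi\ge2/\eta$ on $(0,r_0]$. Using the second bound for $|I|\le r_0$ and the first otherwise, we see that $\mathbb P_N\in\mathcal D$ for large $N$.

*Sublevel sets.* If $|y|=r$ and $\theta$ is the angle between $x$ and $y$, then
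$$g(x,y)=(r-2)^2-1+8r\sin^2(\theta/2).\tag{14}$$
At $r=1-t$, this is $2t+2\theta^2$ to leading order, with area element $dt\,d\theta$. At $r=3+t$, it is $2t+6\theta^2$, with area element $3\,dt\,d\theta$.

Let $\Lambda(b)=\mathbb Q(g(x,\cdot)<b)$. This does not depend on $x$, and it is strictly increasing for small $b$. As $b\to0$, it is asymptotic to a positive multiple of $b^{3/2}$. The ratio of its disc and ring parts tends to $\frac1{\sqrt2}:\frac3{\sqrt6}=1:\sqrt3$.

*One cluster.* Fix $\kappa>0$, and put $b_0=(\kappa/N)^2$ and $w=1/(N\Lambda(b_0))$. Then $w\to\infty$ as $N\to\infty$. Solve the IT problem for $\mathbb P_N|_{I_i}$ alone, on the input space $I_i$. Let $b=u(x_b)$ be the maximum of its price $u$.

By Lemma 1, the plan saturates the set $A=\{g(x_b,\cdot)<b\}$, because $h>0$ there. Its second marginal is carried by $N_b(I_i)$. Saturation gives $w\Lambda(b)\le1/N$, so $b\le b_0$.

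By (14), the set $N_b(I_i)$ has radial width $O(b_0)$ and lies within angle $O(\kappa/N)$ of $I_i$. On each circle $|y|=r$, it exceeds $A$ by an angle of at most $|I_i|/2$. The mass sent outside $A$ is therefore at most
$$C\,w\,b_0\,\frac\eta N\le\frac{C'\eta}{\kappa}\cdot\frac1N,$$
with absolute constants $C,C'$. So the fraction of the cluster sent to the disc is $\frac1{1+\sqrt3}+O(\eta/\kappa)+o(1)$ as $N\to\infty$, uniformly in $i$.

*All clusters.* Choose $\kappa$ small in terms of $L$, and then $\eta/\kappa$ small in terms of $n$. The sets $N_{b_0}(I_i)$ then lie in disjoint sectors, so the sum of the cluster plans is feasible for $\mathbb P_N$. It is optimal, because every feasible plan restricts to a feasible plan for each cluster. Hence $\mathbb P_N\in O_{n,1/(1+\sqrt3)}$ for large $N$, which proves density. ∎

**Bibliographical remark.** Uniqueness and saturation for absolutely continuous targets are known [4, 5]; we included the short argument for completeness. Alternation between scales also drives the entropic counterexample of [9], where it is built into the cost. Here the cost and the target are smooth, and only the source oscillates.
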